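# Byzantine Multi-Agent Optimization without Side Information: The Optimal Ratio for General Convex Inputs

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract.** In the condition-based problem of Su and Vaidya, each of $n$ agents holds a nonnegative combination of $k$ convex input functions. The goal is to minimize the sum of the inputs despite $f$ Byzantine agents. For agents that do not know the assignment matrix, Su and Vaidya solved the case of scalar inputs with a common optimum, and left general inputs open.

This report treats arbitrary nonnegative convex inputs in any dimension $d$. If every input is stored $r>2f$ times, the best possible approximation ratio is exactly $r/(r-2f)$. Our main result is that this ratio can be reached efficiently, although the natural decoding problem is NP-hard. On graphs that admit Byzantine broadcast, for any fixed $\delta>0$ and $r\ge(2+\delta)f$, a deterministic algorithm comes within a factor $1+\delta$ of the ratio, up to additive error $\epsilon$, in time polynomial in $n$, $d$ and $\log(1/\epsilon)$. For every $r>2f$, it reaches the ratio itself in quasi-polynomial time. Its cost does not depend on $k$. No smoothness, condition number or gradient similarity is assumed.

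We also show that inputs with a common optimum can be minimized in polynomial time, in every dimension, on every directed graph that satisfies the scalar condition of Su and Vaidya.

**Keywords:** Distributed optimization; Byzantine faults; replication; convex relaxation; monotone formulas; incomplete networks

## 1 System Model and Problem Formulation

We use the model of Su and Vaidya [22]. Agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous rounds over the reliable links of a directed graph $G(\mathcal V,\mathcal E)$. An unknown set $\mathcal F$ of at most $f$ agents is Byzantine, where $1\le f<n$. The non-faulty agents form the set $\mathcal N=\mathcal V-\mathcal F$.

Let $K=[0,1]^d$; any other box can be rescaled to $K$. The *input functions* $h_1,\dots,h_k:K\to[0,\infty)$ are convex and continuous. A nonnegative *job assignment matrix* $\mathbf A\in\mathbb R^{k\times n}$ gives agent $i$ the local cost function

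$$g_i(x)=\sum_{j=1}^k \mathbf A_{ji}\,h_j(x).$$

Agent $i$ can evaluate $g_i$ and a subgradient of $g_i$ at any point of $K$. A known number $L$ bounds these values and the Euclidean norms of these subgradients. There is *no side information*: agents know neither $\mathbf A$ nor the individual inputs. The non-faulty agents must agree on a point $\tilde x$ that nearly minimizes

$$H(x)=\sum_{j=1}^k h_j(x).$$

Write $H^*=\min_K H$. An algorithm has *ratio* $\rho$ if it can ensure $H(\tilde x)\le\rho H^*+\epsilon$ for any given $\epsilon\in(0,L/2]$. As in [22], messages may contain real numbers. The *cost* of an algorithm counts its arithmetic operations, local evaluations and transmitted numbers.

Redundancy is measured in two ways. The *sparsity parameter* $sp(\mathbf A)$ of [22] is one more than the largest number of zeros in a row of $\mathbf A$. For an integer $r$, we call $\mathbf A$ *$r$-regular* if its entries lie in $[0,1]$ and every row sums to $r$. The basic example stores each input at $r$ arbitrary agents.

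Inputs with a common minimizer are called *solution-redundant*. Such inputs, whatever their signs, satisfy

$$g_i-\min g_i=\sum_j\mathbf A_{ji}(h_j-\min h_j).$$

After each agent subtracts its own minimum value, they become the special case $H^*=0$. It is enough to subtract a locally computed lower bound that is within $\epsilon$ of the minimum. This leaves an extra constant in $[0,\epsilon]$ in each $g_i$, which our proofs allow for.

**Contributions:**

1. For $r$-regular matrices, no algorithm can guarantee a ratio below $r/(r-2f)$, even with side information (Theorem 1).
2. Exhaustive search over fault sets attains this ratio. Our main theorem replaces that search by a single convex program, for every matrix $\mathbf A$ (Theorem 2 and Corollary 1). A program of quasi-polynomial size gives the same guarantee. A program of polynomial size gives it up to an arbitrarily small fixed loss in the weights of the inputs.
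3. The graph condition of [22] suffices for polynomial-time optimization of solution-redundant inputs in every dimension, with unknown topology. It also gives a finite ratio for general inputs (Theorem 3).

**Organization:** Section 2 reviews earlier work. Section 3 treats graphs that admit Byzantine broadcast, and Section 4 treats arbitrary directed graphs. Section 5 states what remains open. Deferred proofs are in the appendices.

## 2 Related Work

Without redundancy, exact Byzantine optimization is impossible [21]. If $\mathbf A$ is known and generates a suitable error-correcting code, gradients can be decoded exactly [22]. Later coded schemes also rely on a designed assignment that is known to the decoder [5, 7]. In this report the assignment is arbitrary and unknown.

Gupta and Vaidya [13] characterized exact solvability by $2f$-redundancy, and Liu, Gupta and Vaidya [18] gave an approximate version. Their general algorithms enumerate subsets of agents. The efficient gradient filters in this line of work need the faulty fraction to be small in terms of a condition number [12, 18]. Robust aggregation methods assume bounded gradient dissimilarity instead [2, 17]. Their breakdown point is at most $1/(2+B^2)$, where the general bound on the dissimilarity parameter $B^2$ grows with the condition number [2]. The ratios proved here depend only on $n$, $f$ and the matrix.

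On incomplete graphs, Zhu et al. [24] obtain exact convergence in dimension $d$. They need an optimal set with nonempty interior and at least $(d+1)f+1$ incoming neighbors per agent. Liu and Vaidya [19] give graph conditions that do not involve $d$, using algorithms that transmit entire sets. Section 4 needs only the scalar condition and has polynomial cost.

Several of our tools are known. The closest precursor of our convex program is due to Fiorini, Huynh and Weltge [10]. They feed convex sets into a Boolean formula, reading AND as intersection and OR as convex hull, by means of disjunctive programming [3]. We feed convex functions into a $(\min,+)$ formula. Threshold formulas have also been used to tolerate faults in multiparty computation [6]. The exact formula in Lemma 1(a) is the standard recursion for elementary symmetric polynomials [16].

The approximate formula in Lemma 1(b) draws on sorting networks [1], sampled committees (see, e.g., [9]) and majority amplification on expanders [15]. The additional difficulty is that it must preserve numerical values while using only concave gates. Section 4 uses vertex sampling as in [8], threshold propagation as in [23], and the phase-king method [4].

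## 3 Condition-based optimization on graphs that admit Byzantine broadcast

In this section, as for the decoding algorithm of [22], any agent can perform Byzantine broadcast. All non-faulty agents then receive the same message, which is the sender's message if the sender is non-faulty. We count a broadcast number as one transmitted number. Complete graphs with $n>3f$ support broadcast with polynomial overhead. The algorithm below can also be run by a trusted server.

### 3.1 Lower Bound

**Theorem 1.** *Let $r\ge 2f$ and $d\ge2$ be integers, and let $n=df+r$. There is an $r$-regular $0/1$ matrix $\mathbf A$ with equal column sums such that the following holds. For every algorithm, even a randomized one that knows $\mathbf A$, there are inputs and a fault set with*

$$H^*=\frac{r-2f}{r}\qquad\text{and}\qquad \mathbb E\,H(\tilde x)\ge 1-\frac1d .$$

Theorem 1 is proved in Appendix A. Letting $d$ grow shows that no ratio below $r/(r-2f)$ holds for all $r$-regular matrices. For $r=2f$, no finite ratio is possible.

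### 3.2 Formulas for the Trimmed Sum

For $u\in\mathbb R^n_{\ge0}$, the *trimmed sum* $\tau(u)$ is the sum of the $n-f$ smallest entries of $u$. It is monotone, positively homogeneous and superadditive. Let $\mathbf a_j$ be row $j$ of $\mathbf A$ with the entries of faulty agents set to zero.

Suppose that every agent reports an entire nonnegative function $\hat g_i$, with $\hat g_i=g_i$ for $i\in\mathcal N$. Then for every $x\in K$,

$$\sum_j\tau(\mathbf a_j)\,h_j(x)\ \le\ \tau\big(\hat g_1(x),\dots,\hat g_n(x)\big)\ \le\ \sum_{i\in\mathcal N}g_i(x).\tag{1}$$

If $\mathbf A$ is $r$-regular, the left side is at least $(r-2f)H(x)$ and the right side is at most $rH(x)$. Minimizing the middle term therefore gives the optimal ratio.

However, that minimum is NP-hard to approximate within any factor. Given an undirected graph on $\mathcal V$, let $\hat g_i(x)=1-x_i+\sum_{i'\sim i}x_{i'}$. The minimum is zero exactly when the graph has a vertex cover of size $f$.

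We avoid this problem by relaxing a formula for $\tau$ one gate at a time. The relaxation need not approximate the middle term of (1). It only has to stay between the two outer terms.

**Definition 1.** A *formula* is a binary tree with gates $+$ and $\min$. Each leaf $\ell$ computes $w_\ell u_{i(\ell)}$ for a weight $w_\ell\ge0$ and an index $i(\ell)\in\mathcal V$. The *size* is the number of leaves.

Every formula is nonnegative, monotone, positively homogeneous and superadditive on $\mathbb R^n_{\ge0}$. Formulas are closed under nonnegative scaling and substitution.

**Lemma 1.** *There is an absolute constant $c_0$ such that the following formulas can be constructed deterministically, in time polynomial in the stated size bounds and with weights at most $n$.*

*(a) A formula equal to $\tau$, of size at most $\min\{n^{O(\log(f+1))},\,2^{f+2}n^2\}$.*

*(b) For each $\gamma\in(0,1/2]$, a formula $\Phi$ of size $n^{O(1)}2^{O(\log^2(1/\gamma))}$ such that, for all $u\ge0$,*

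$$\max\big\{\tau(u)-\gamma\|u\|_1,\ \gamma n^{-c_0}\tau(u)\big\}\ \le\ \Phi(u)\ \le\ \tau(u).$$

Lemma 1 is proved in Appendix B. It is essential that the upper bound in (b) has no error term, because faulty agents control $f$ entries of the vector to which it is applied.

### 3.3 Algorithm Structure

Fix a formula $\Phi\le\tau$ from Lemma 1. Define a polytope $P_\Phi$ as follows. A point $\xi\in P_\Phi$ assigns to each node $v$ of $\Phi$ a pair $\xi_v=(z_v,p_v)\in\mathbb R^d\times\mathbb R$, subject to these constraints:

- Every coordinate of $z_v$ lies in $[0,p_v]$, and $p_{\rm root}=1$.
- At a $+$ gate $v$ with children $v',v''$, we have $\xi_{v'}=\xi_{v''}=\xi_v$.
- At a $\min$ gate $v$ with children $v',v''$, we have $\xi_{v'}+\xi_{v''}=\xi_v$.

The estimate represented by $\xi$ is $x(\xi)=z_{\rm root}\in K$. Thus a $\min$ gate writes its point as a convex combination of two points and passes one to each child.

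For a convex function $\varphi$ on $K$, define its *perspective* by $\bar\varphi(z,p)=p\,\varphi(z/p)$ and $\bar\varphi(0,0)=0$. By convexity of $\varphi$, it is subadditive. Our convex program minimizes $\sum_\ell w_\ell\,\bar g_{i(\ell)}(\xi_\ell)$ over $P_\Phi$.

The reports of a faulty agent need not be consistent with any function. The classical analysis of the ellipsoid method [11, 20] does not require consistency, as the next lemma records.

**Lemma 2.** *Let $P\subseteq[0,1]^m$ be a nonempty polytope given by $O(m)$ linear constraints with coefficients and right-hand sides in $\{0,\pm1\}$. Suppose that each query $\xi(t)\in P$ is answered by an arbitrary affine function $\Lambda_t$ with $|\Lambda_t|\le\Gamma$ on $P$. There is a deterministic query procedure of cost $\mathrm{poly}(m,\log(2+\Gamma/\epsilon))$ such that, for every $\xi^*\in P$, some query satisfies*

$$\Lambda_t(\xi(t))\le\Lambda_t(\xi^*)+\epsilon .$$

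The proof is included in Appendix C.

---

**Algorithm 1**

Each agent runs a copy of the procedure of Lemma 2 on $P_\Phi$, with $\Gamma=L(1+\sqrt d)\sum_\ell w_\ell$. Let $\xi(t)=(z_v,p_v)_v$ be the $t$-th query. For each leaf $\ell$, put $x_\ell=z_\ell/p_\ell$, or $x_\ell=0$ if $p_\ell=0$. Agent $i$ handles the query as follows.

1. *Transmit step:* For each leaf $\ell$ with $i(\ell)=i$, broadcast $g_i(x_\ell)$ and a subgradient of $g_i$ at $x_\ell$.
2. *Receive step:* Let $(y_\ell,s_\ell)$ be the pair received for leaf $\ell$. Replace it by $(0,0)$ if it is missing, if $y_\ell\notin[0,L]$, or if $\|s_\ell\|>L$.
3. *Update step:* Answer the query with the following linear function of $\xi'=(z'_v,p'_v)_v$:
$$\Lambda_t(\xi')=\sum_\ell w_\ell\Big(p'_\ell\,y_\ell+\langle s_\ell,\ z'_\ell-p'_\ell x_\ell\rangle\Big).$$

*Output:* $\tilde x=x(\xi(t))$ for the first $t$ that minimizes $\Lambda_t(\xi(t))$.

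---

The receive step ensures $|\Lambda_t|\le\Gamma$ on $P_\Phi$. All non-faulty agents receive the same reports, so they make the same queries and produce the same output.

### 3.4 Analysis of Algorithm 1

The first lemma shows that faulty agents cannot make a poor estimate look good. Its proof evaluates the formula on the unknown rows of the matrix.

**Lemma 3.** *For every $t$, we have $\Lambda_t(\xi(t))\ge\sum_j\Phi(\mathbf a_j)\,h_j\big(x(\xi(t))\big)$.*

*Proof.* Write $\xi=\xi(t)$, and let $\Phi_v$ be the subformula rooted at $v$. Fix $j$. We show by induction that

$$\sum_{\ell\text{ below }v}w_\ell\,(\mathbf a_j)_{i(\ell)}\,\bar h_j(\xi_\ell)\ \ge\ \Phi_v(\mathbf a_j)\,\bar h_j(\xi_v).\tag{2}$$

At a leaf, the two sides are equal. At a $+$ gate, add the inequalities for the two children. At a $\min$ gate, the left side is at least

$$\Phi_{v'}(\mathbf a_j)\bar h_j(\xi_{v'})+\Phi_{v''}(\mathbf a_j)\bar h_j(\xi_{v''})\ \ge\ \Phi_v(\mathbf a_j)\big(\bar h_j(\xi_{v'})+\bar h_j(\xi_{v''})\big)\ \ge\ \Phi_v(\mathbf a_j)\bar h_j(\xi_v).$$

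The first inequality uses $h_j\ge0$, and the second uses subadditivity. This proves (2).

Now $\Lambda_t(\xi)=\sum_\ell w_\ell p_\ell y_\ell$. Leaves of faulty agents contribute nonnegative terms. At every other leaf, $p_\ell y_\ell=\sum_j\mathbf A_{j,i(\ell)}\bar h_j(\xi_\ell)$. Summing (2) at the root over all $j$ proves the lemma. □

The second lemma shows that faulty agents cannot make a good estimate look poor.

**Lemma 4.** *For every $x^*\in K$, there is $\xi^*\in P_\Phi$ such that $\Lambda_t(\xi^*)\le\sum_{i\in\mathcal N}g_i(x^*)$ for all $t$.*

*Proof.* Let $u_i=g_i(x^*)$ for $i\in\mathcal N$, and $u_i=L(1+\sqrt d)$ for $i\in\mathcal F$. Give the root the pair $(x^*,1)$. At each $+$ gate, copy the pair to both children. At each $\min$ gate, pass it to a child that attains the minimum on input $u$, and give the other child $(0,0)$. This defines $\xi^*$.

The leaves that receive $(x^*,1)$ satisfy $\sum_\ell w_\ell u_{i(\ell)}=\Phi(u)$. In every iteration, each leaf satisfies

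$$y_\ell+\langle s_\ell,x^*-x_\ell\rangle\le u_{i(\ell)}.$$

This follows from convexity if $i(\ell)$ is non-faulty, and from the receive step otherwise. Hence $\Lambda_t(\xi^*)\le\Phi(u)\le\tau(u)\le\sum_{i\in\mathcal N}u_i$. □

We can now state the main result. It makes no assumption on the nonnegative matrix $\mathbf A$.

**Theorem 2 (Main theorem).** *Suppose that $G$ admits Byzantine broadcast. The common output of Algorithm 1 satisfies*

$$\sum_{j=1}^k\Phi(\mathbf a_j)\,h_j(\tilde x)\ \le\ \min_{x\in K}\sum_{i\in\mathcal N}g_i(x)+\epsilon.\tag{3}$$

*The formula can be chosen in either of the following ways.*

*(a) $\Phi(\mathbf a_j)=\tau(\mathbf a_j)$ for all $j$, at cost*

$$\min\{n^{O(\log(f+1))},2^{O(f)}\}\cdot\mathrm{poly}(n,d,\log(L/\epsilon)).$$

*(b) For any $\gamma\in(0,1/2]$, $\Phi(\mathbf a_j)\ge\max\{\tau(\mathbf a_j)-\gamma\|\mathbf a_j\|_1,\ \gamma n^{-c_0}\tau(\mathbf a_j)\}$ for all $j$, at cost*

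$$2^{O(\log^2(1/\gamma))}\cdot\mathrm{poly}(n,d,\log(L/\epsilon)).$$

*Proof.* Let $x^*$ minimize $\sum_{i\in\mathcal N}g_i$, and take $\xi^*$ from Lemma 4. By Lemma 2,

$$\min_t\Lambda_t(\xi(t))\le\sum_{i\in\mathcal N}g_i(x^*)+\epsilon.$$

Lemma 3 gives (3). The number of variables and constraints of $P_\Phi$ is $O(d)$ times the size of $\Phi$, so the costs follow from Lemmas 1 and 2. □

Let $a_{\min}$ and $a_{\max}$ be the smallest and largest positive entries of $\mathbf A$.

**Corollary 1.** *Suppose that $G$ admits Byzantine broadcast.*

*(i) For $r$-regular matrices with $r>2f$, the optimal ratio $\rho=r/(r-2f)$ is attained at the cost in Theorem 2(a).*

*(ii) For the same matrices and any $\delta\in(0,1]$, the ratio $(1+\delta)\rho$ is attained at cost $2^{O(\log^2(2\rho/\delta))}\,\mathrm{poly}(n,d,\log(L/\epsilon))$. This is polynomial whenever $\rho/\delta\le2^{O(\sqrt{\log n})}$.*

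*(iii) For solution-redundant inputs and any matrix with $sp(\mathbf A)\le n-2f$, the bound $H(\tilde x)\le H^*+\epsilon$ is attained at cost $\mathrm{poly}\big(n,d,\log(2+L/(a_{\min}\epsilon))\big)$.*

*Proof.* An $r$-regular matrix has $\tau(\mathbf a_j)\ge r-2f\ge1$, $\|\mathbf a_j\|_1\le r$ and $\sum_{i\in\mathcal N}g_i\le rH$. This gives (i).

For (ii), take $\gamma=\delta/(2\rho)$ and accuracy $\epsilon/2$. Then

$$\Phi(\mathbf a_j)\ge(1-\delta/2)(r-2f)\ge\frac{r-2f}{1+\delta}.$$

For (iii), normalize as in Section 1 and run the algorithm with $\gamma=1/2$ and accuracy $\epsilon'$. Treat the leftover constants as additional nonnegative inputs. The right side of (3) is then at most $(n+1)\epsilon'$. Every original row has at least $2f+1$ positive entries, so $\tau(\mathbf a_j)\ge a_{\min}$. Any $\epsilon'\le a_{\min}\epsilon/(2(n+1)n^{c_0})$ suffices. □

Bounds on $\rho$ and $a_{\min}$ are used only to choose $\gamma$ and the accuracy.

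Theorem 2 also applies to the usual objective $g_{\mathcal N}=\sum_{i\in\mathcal N}g_i$ of Byzantine-robust learning. Suppose that any $f$ non-faulty agents hold at most a fraction $\theta<1-\gamma$ of the non-faulty weight of each data point. Then (3) gives

$$g_{\mathcal N}(\tilde x)\le\frac{\min g_{\mathcal N}+\epsilon}{1-\theta-\gamma}.$$

Since nothing depends on $k$, the sum over $j$ may also be an integral. The same bound therefore holds for expected losses under overlapping data distributions.

## 4 Condition-based optimization on arbitrary directed graphs

We no longer assume Byzantine broadcast. Each agent knows $n$, $f$, $k$, its own identifier, and the identifiers of its incoming neighbors. It does not know the rest of the graph.

### 4.1 Terminology

A *reduced graph* [23] is obtained from $G$ by deleting a set of at most $f$ agents, and then deleting at most $f$ incoming edges at each remaining agent. Its *source component* is the set of agents that have a path to all the others.

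**Condition 1** [22]. Every reduced graph has a source component with at least $\max\{f+1,sp(\mathbf A)\}$ agents.

Su and Vaidya showed that this condition is necessary and sufficient for their class of minimal-state algorithms on scalar solution-redundant inputs.

Call $C\subseteq\mathcal N$ *closed* if every agent in $C$ has at most $f$ incoming neighbors in $\mathcal N-C$. Let $T_j=\{i\in\mathcal N:\mathbf A_{ji}>0\}$.

**Lemma 5.** *Under Condition 1, any two nonempty closed sets intersect, and every nonempty closed set meets every $T_j$.*

For $S\subseteq\mathcal V$ and $U\subseteq\mathcal N$, let $Z_S(U)$ be the smallest set $Z\supseteq U$ that contains every non-faulty outgoing neighbor of every agent in $Z\cap S$. These are the non-faulty agents reached from $U$ when only members of $S$ transmit.

**Definition 2.** A pair $(S,s)$ with $s\in S$ is *good* if $S\subseteq\mathcal N$, $Z_S(\{s\})=\mathcal N$, and $Z_S(T_j)=\mathcal N$ for all $j$.

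### 4.2 Sufficiency of Condition 1 in Every Dimension

**Lemma 6.** *For all $n,f,k$, there is a list $\mathcal L$ of $\mathrm{poly}(n,k)$ pairs that contains a good pair for every $G$ and $\mathbf A$ satisfying Condition 1 and every fault set. Such a list can be sampled in polynomial time with failure probability at most $2^{-n}$.*

The list is fixed once, as part of the algorithm. The faulty agents may know it.

To *flood through $S$*, the agents communicate for $n$ rounds. Each agent listens only to incoming neighbors in $S$ and keeps the first message it receives for each claimed origin. Members of $S$ forward the messages they keep. If $(S,s)$ is good, nothing forged is accepted, and a message from $s$ reaches all of $\mathcal N$.

**Lemma 7.** *Under Condition 1, given $\mathcal L$, the non-faulty agents can do the following at cost $\mathrm{poly}(n,k,d,\log(L/\epsilon))$.*

*(a) Starting with one bit each, they can agree on the initial bit of some non-faulty agent.*

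*(b) Given a common point $y\in K$, they can agree on a score $\sigma(y)\le\max_{i\in\mathcal N}g_i(y)+\epsilon$ such that $g_i(y)\le\sigma(y)$ for all $i$ in some nonempty closed set.*

Lemmas 5–7 are proved in Appendix D.

---

**Algorithm 2**

For each $(S,s)\in\mathcal L$, perform the following steps on a fixed schedule. Missing or out-of-range messages are replaced by zero.

1. *Proposal step:* Agent $s$ runs the procedure of Lemma 2 on $K$, with $\Gamma=nL(1+\sqrt d)$. It floods each query through $S$, and the members of $S$ flood back their values and subgradients. The query is answered by the sum of the resulting affine functions, including that of $s$. At the end, $s$ takes the query with the smallest summed value, rounds it to a dyadic grid in $K$ of spacing at most $\epsilon/(nL\sqrt d)$, and floods the result.
2. *Agreement step:* Apply Lemma 7(a) to each bit of the proposal, obtaining a common point $y\in K$.
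3. *Scoring step:* Compute $\sigma(y)$ by Lemma 7(b).

*Output:* the first agreed point with the smallest score.

---

**Theorem 3.** *Suppose that Condition 1 holds, and let $\kappa=a_{\max}/a_{\min}$. Algorithm 2 has cost $\mathrm{poly}(n,k,d,\log(L/\epsilon))$, and its common output satisfies*

$$H(\tilde x)\le n^2\kappa^2H^*+\frac{3n^2\kappa}{a_{\min}}\,\epsilon .$$

*In particular, solution-redundant inputs can be minimized to any accuracy, in any dimension, at polynomial cost.*

*Proof.* The cost follows from Lemmas 2, 6 and 7. To cover the normalization in Section 1, we allow each $g_i$ to contain an extra constant in $[0,\epsilon]$.

Let $(S,s)$ be good. In its proposal step, $s$ receives correct reports from exactly the set

$$I=\{i\in S:s\in Z_S(\{i\})\}.$$

Since $s\in Z_S(T_j)$, the set $I$ meets every $T_j$. The proposal $y$ reaches all non-faulty agents, so the agreement step preserves it. By Lemma 2, convexity and the rounding bound,

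$$a_{\min}H(y)\le\sum_{i\in I}g_i(y)\le\min_K\sum_{i\in I}g_i+2\epsilon\le n\,a_{\max}H^*+(n+2)\epsilon .$$

Lemma 7(b) gives $\sigma(\tilde x)\le\sigma(y)\le a_{\max}H(y)+2\epsilon$. It also gives a nonempty closed set $C$ on which $g_i(\tilde x)\le\sigma(\tilde x)$. By Lemma 5, $C$ meets every $T_j$, so

$$a_{\min}H(\tilde x)\le\sum_{i\in C}g_i(\tilde x)\le n\,\sigma(\tilde x).$$

Combining these inequalities gives $H(\tilde x)\le n^2\kappa^2H^*+n(n+4)\kappa\epsilon/a_{\min}$. Since $n\ge2$, the theorem follows. □

## 5 Summary and Conclusion

When each convex input is stored $r$ times under an unknown assignment, the optimal worst-case ratio is $r/(r-2f)$. A convex program built from a formula for the trimmed sum attains it. For fixed $\delta$ and $r\ge(2+\delta)f$, a program of polynomial size comes within a factor $1+\delta$. For solution-redundant inputs, the scalar graph condition of [22] permits polynomial-time optimization in every dimension.

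Some questions remain open. When $r/(r-2f)$ exceeds $2^{O(\sqrt{\log n})}$, we reach the optimal ratio only in quasi-polynomial time. The ratio in Theorem 3 is not claimed to be optimal, and its list $\mathcal L$ is obtained by sampling. Finally, both algorithms keep more than the minimal state used in [22], and the exponent in Lemma 1(b) is too large for practical use.

## References

1. M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.
2. Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.
3. E. Balas. Disjunctive programming. *Annals of Discrete Mathematics* 5, 1979.
4. P. Berman, J. Garay. Asymptotically optimal distributed consensus. *ICALP*, 1989.
5. L. Chen, H. Wang, Z. Charles, D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. *ICML*, 2018.
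6. G. Cohen, I. Damgård, Y. Ishai, J. Kölker, P. B. Miltersen, R. Raz, R. Rothblum. Efficient multiparty protocols via log-depth threshold formulae. *CRYPTO*, 2013.
7. D. Data, L. Song, S. Diggavi. Data encoding for Byzantine-resilient distributed optimization. arXiv:1907.02664.
8. M. Dinitz, R. Krauthgamer. Fault-tolerant spanners: Better and simpler. *PODC*, 2011.
9. M. Dufay, D. Ghinea, A. Paramonov. General convex agreement with near-optimal communication. arXiv:2602.21411.
10. S. Fiorini, T. Huynh, S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358.
11. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
12. N. Gupta, T. T. Doan, N. H. Vaidya. Byzantine fault-tolerance in decentralized optimization under minimal redundancy. arXiv:2009.14763.
13. N. Gupta, N. H. Vaidya. Resilience in collaborative optimization: Redundant and independent cost functions. arXiv:2003.09675.
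14. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43, 2006.
15. S. Hoory, A. Magen, T. Pitassi. Monotone circuits for the majority function. *RANDOM*, 2006.
16. P. Hrubeš, A. Yehudayoff. Homogeneous formulas and symmetric polynomials. arXiv:0907.2621.
17. S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. arXiv:2006.09365.
18. S. Liu, N. Gupta, N. H. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. arXiv:2101.09337.
19. S. Liu, N. H. Vaidya. Byzantine fault-tolerant distributed set intersection with redundancy. arXiv:2402.08809.
20. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
21. L. Su, N. H. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681.
22. L. Su, N. H. Vaidya. Byzantine multi-agent optimization: Part II. arXiv:1507.01845.
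23. N. H. Vaidya, L. Tseng, G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. *PODC*, 2012.
24. J. Zhu, Y. Lin, A. Velasquez, J. Liu. Resilient distributed optimization. arXiv:2209.13095.

# Appendices

## A Lower Bound

### Proof of Theorem 1

Let the rows of $\mathbf A$ be the indicator vectors of all $r$-subsets $T\subseteq\mathcal V$, and write $h_T$ for the corresponding inputs. Partition the agents into groups $F_1,\dots,F_d$ of size $f$ and a set $C$ of size $r$. Put $\psi(x)=\max\{0,1-\sum_b x_b\}$.

Consider the execution in which every agent follows the algorithm, using the local function

$$x_b\quad\text{for agents in }F_b,\qquad\qquad \frac{r-2f}{r}\sum_b x_b+\psi(x)\quad\text{for agents in }C.$$

For each $b$, this is a legal execution with fault set $F_b$ and the following inputs:

- For each $b'\ne b$ and each $D\subseteq C$ of size $r-2f$, let $h_{F_b\cup F_{b'}\cup D}(x)=x_{b'}/\binom r{2f}$.
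- Let $h_C(x)=\frac{r-2f}{r}x_b+\psi(x)$.
- Let all other inputs be zero.

Indeed, there are $\binom r{2f}$ sets $D$, and each agent of $C$ lies in a fraction $(r-2f)/r$ of them. So every agent outside $F_b$ has exactly the stated local function.

The sum of these inputs is

$$H_b(x)=\max\Big\{1,\sum_{b'}x_{b'}\Big\}-\frac{2f}{r}x_b .$$

Its minimum on $K$ is $(r-2f)/r$, attained at the $b$-th unit vector. On the other hand, every $x\in K$ satisfies

$$\frac1d\sum_bH_b(x)\ge\Big(1-\frac{2f}{rd}\Big)\max\Big\{1,\sum_{b'}x_{b'}\Big\}\ge1-\frac1d .$$

The output of an agent in $C$ has the same distribution for all $b$. Hence $\mathbb E\,H_b(\tilde x)\ge1-1/d$ for some $b$. □

## B Formulas for the Trimmed Sum

Appending zero entries to $u$ changes neither $\tau(u)$ nor $\|u\|_1$. We may therefore assume that $n$ is a power of two. Logarithms are to base two.

### Proof of Lemma 1(a)

For a set $U$ of $2^l$ indices, let $E_{U,c}$ be the sum of the entries in $U$ after the $c$ largest are removed. It is zero if $c\ge|U|$. If $U'$ and $U''$ are the two halves of $U$, then

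$$E_{U,c}=\min_{0\le c'\le c}\big(E_{U',c'}+E_{U'',c-c'}\big).$$

The size of this formula satisfies $s(0,c)=1$ and $s(l,c)=2\sum_{c'\le c}s(l-1,c')$. Hence

$$s(l,c)=2^l\binom{c+l}{l}\le\min\{(2c+2)^l,\ 2^{c}4^l\}.\tag{4}$$

Take $c=f$ and $l=\log n$. □

### Proof of Lemma 1(b)

The proof has five steps. Steps 1–3 estimate $\tau$ from small samples. Step 4 combines the samples into a formula that is accurate on every input. Step 5 adds the multiplicative lower bound.

**Step 1: Sampling.** Set

$$\eta=\frac1{\lceil32/\gamma\rceil},\quad b=\Big\lceil\frac{\eta^2n}{f}\Big\rceil,\quad M=\Big\lceil\frac{n}{\eta^4fb}\Big\rceil,\quad B=Mb,\quad \mu=\frac{Bf}{n},\quad c=\lfloor(1+3\eta)\mu\rfloor .$$

Then

$$M\le\eta^{-6},\qquad \eta^{-4}\le\mu\le\eta^{-4}+2,\qquad c\le2\mu,\qquad b-1\le\eta^2n/f .$$

Let $q$ be the least power of two with $q\ge\max\{n,B\}$. Fix distinct $e_1,\dots,e_B\in\mathbb F_q$ and a map $\pi:\mathbb F_q\to\{1,\dots,n\}$ with fibers of equal size. For $\omega=(\alpha,\beta)\in\Omega=\mathbb F_q^2$, put $I_t=\pi(\alpha+\beta e_t)$. When $\omega$ is uniform, the samples $I_1,\dots,I_B$ are uniform and pairwise independent.

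Divide the sample positions into $M$ buckets of size $b$. Let $Y_m$ be the sum of $u_{I_t}$ over bucket $m$. Define

$$v^0_\omega(u)=\frac nB\times\big(\text{the sum of }Y_1,\dots,Y_M\text{ after removing the }c\text{ largest}\big).$$

By (4), this is a formula of size at most $b\,(2c+2)^{\lceil\log M\rceil}\le n\,2^{O(\log^2(1/\eta))}$.

Below, probabilities refer to a uniform $\omega$, and $\|z\|=(\mathbb E\,z_\omega^2)^{1/2}$ for $z\in\mathbb R^\Omega$.

**Step 2: Most samples do not overestimate.** We claim that for every $u\ge0$,

$$\Pr\big[v^0_\omega(u)>(1+\eta)\tau(u)\big]\le\tfrac14.\tag{5}$$

Write $\tau=\tau(u)$. Let $J$ consist of the indices of the $f$ largest entries, together with all other indices whose entries exceed $\tau/(\eta f)$. Then $|J|\le(1+\eta)f$. Let $u'$ be $u$ with the entries in $J$ set to zero. Then $\|u'\|_1\le\tau$ and $\max_iu'_i\le\tau/(\eta f)$.

The number of samples in $J$ has mean at most $(1+\eta)\mu$ and variance at most $2\mu$. By Chebyshev's inequality, it exceeds $c$ with probability at most $1/(2\eta^2\mu)\le\eta$. When it does not exceed $c$, we can remove every bucket containing such a sample. In that case

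$$v^0_\omega(u)\le W:=\frac nB\sum_tu'_{I_t}.$$

The mean of $W$ is at most $\tau$, and

$$\operatorname{Var}W\le\frac nB\sum_i(u'_i)^2\le\frac{\tau^2}{\eta\mu}\le\eta^3\tau^2 .$$

Thus $\Pr[W>(1+\eta)\tau]\le\eta$. This also holds if $\tau=0$, since then $W=0$. As $2\eta\le1/4$, (5) follows.

**Step 3: Underestimates are small in mean square.** Let $u=\mathbf 1_T$ be an indicator vector with $|T|\ge f$. We claim that there is $z\ge0$ with

$$v^0_\omega(\mathbf 1_T)\ge|T|-f-z_\omega\quad\text{for all }\omega,\qquad\|z\|\le5\eta|T|.\tag{6}$$

Let $Q=\sum_mY_m(Y_m-1)$. Every nonnegative integer $Y$ satisfies $Y\le1+\sqrt{Y(Y-1)}$. By Cauchy–Schwarz, the $c$ largest buckets therefore sum to at most $c+\sqrt{cQ}$. Since $nc/B\le(1+3\eta)f$, the pointwise inequality in (6) holds with

$$z_\omega=\Big|\frac nB\sum_mY_m-|T|\Big|+3\eta f+\frac nB\sqrt{cQ}.$$

The first term has mean square at most $n|T|/B=f|T|/\mu\le\eta^4|T|^2$. Pairwise independence gives

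$$\mathbb E\,Q=\frac{B(b-1)|T|^2}{n^2}\le\frac{\mu\eta^2|T|^2}{f^2}.$$

Since $n/B=f/\mu$ and $c\le2\mu$, the last term of $z_\omega$ has mean square at most $2\eta^2|T|^2$. Hence $\|z\|\le(\eta^2+3\eta+\sqrt2\,\eta)|T|\le5\eta|T|$.

**Step 4: Combining the samples.** For every $q$, the Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $q^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [14, Section 8]. A fixed power of it is a multigraph on $\Omega$ of constant even degree $\Delta$, whose averaging operator $\mathbf P$ satisfies

$$\|\mathbf Pz-\mathbb Ez\|\le\tfrac18\|z\|\qquad\text{for all }z.\tag{7}$$

Define $v^{s+1}_\omega$ as the mean of the $\Delta/2$ smallest values of $v^s$ on the neighbors of $\omega$, counted with multiplicity. This operation is a formula of constant size. Put $R=\log|\Omega|$, fix any $\omega_0\in\Omega$, and define

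$$\Psi=\frac{v^R_{\omega_0}}{1+\eta}.$$

The $R$ levels multiply the size by $|\Omega|^{O(1)}=(n/\eta)^{O(1)}$. So $\Psi$ has size $n^{O(1)}2^{O(\log^2(1/\gamma))}$.

*Upper bound.* Let $U_s=\{\omega:v^s_\omega(u)>(1+\eta)\tau(u)\}$, and let $\delta_s$ be its density. By (5), $\delta_0\le1/4$.

Suppose that $\delta_s\le1/4$. If $\omega\in U_{s+1}$, then more than half of its neighbors lie in $U_s$, so $(\mathbf P\mathbf 1_{U_s})_\omega-\delta_s>1/4$. By (7), $\delta_{s+1}/16\le\delta_s/64$. Thus the density falls by a factor of at least four at each level, and $U_R$ is empty. This proves $\Psi(u)\le\tau(u)$.

*Lower bound.* Let $u=\mathbf 1_T$ with $|T|\ge f$. Suppose that $v^s\ge\theta_s-z^s$ pointwise, for a scalar $\theta_s$ and a vector $z^s\ge0$. Then $v^{s+1}\ge\theta_s-2\mathbf Pz^s$. The same form of bound therefore holds at level $s+1$, with

$$\theta_{s+1}=\theta_s-2\,\mathbb Ez^s,\qquad z^{s+1}=2\,|\mathbf Pz^s-\mathbb Ez^s| .$$

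By (7), $\|z^{s+1}\|\le\|z^s\|/4$. Start from (6), with $\theta_0=|T|-f$ and $z^0=z$. Then

$$\theta_R\ge\theta_0-\tfrac83\|z\|,\qquad \max_\omega z^R_\omega\le|\Omega|^{1/2}\,4^{-R}\|z\|\le\tfrac13\|z\|.$$

Hence $v^R_{\omega_0}\ge|T|-f-15\eta|T|$, and so

$$\Psi(\mathbf 1_T)\ge\tau(\mathbf 1_T)-16\eta|T|.$$

This also holds when $|T|<f$, since then $\tau(\mathbf 1_T)=0$.

Any $u\ge0$ is a nonnegative combination $\sum_l\lambda_l\mathbf 1_{T_l}$ of its nested level sets. For this decomposition, $\tau(u)=\sum_l\lambda_l\tau(\mathbf 1_{T_l})$ and $\|u\|_1=\sum_l\lambda_l|T_l|$. Superadditivity and homogeneity of $\Psi$ now give

$$\tau(u)-\tfrac\gamma2\|u\|_1\le\Psi(u)\le\tau(u).\tag{8}$$

**Step 5: The multiplicative bound.** Sorting networks of depth $D=O(\log n)$ can be constructed in polynomial time [1]. Take the output wire that carries the $(f+1)$-st largest entry $u^\circ$, and unfold it into a tree of $\min$ and $\max$ gates. Replace each $\max(\alpha,\beta)$ by $(\alpha+\beta)/2$. The result is a formula $\Theta$ of size at most $2^D$ with

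$$2^{-D}u^\circ\le\Theta(u)\le u^\circ .$$

Moreover, $\tau(u)/n\le u^\circ\le\tau(u)$.

Finally, let $\Phi=(1-\gamma/2)\Psi+(\gamma/2)\Theta$. Then $\Phi\le\tau$. By (8), $\Phi(u)\ge\tau(u)-\gamma\|u\|_1$. Also $\Phi\ge\gamma\,2^{-D-1}\tau/n\ge\gamma n^{-c_0}\tau$ for a suitable constant $c_0$. Every scaling factor in the construction is at most one, except possibly $n/B=f/\mu\le f$, which proves the bound on the weights. □

## C The Ellipsoid Method with Inconsistent Answers

### Proof of Lemma 2

If $P$ is a point or $\epsilon\ge2\Gamma$, one query suffices. Otherwise, eliminate the coordinates that are affine functions of the others on $P$. This takes polynomial time [11] and makes $P$ full-dimensional in $[0,1]^{m'}$. By Cramer's rule, its vertices are rational with polynomial bit length. Hence $\operatorname{vol}P\ge2^{-\mathrm{poly}(m)}$.

Run the central-cut ellipsoid method, starting from a ball that contains the cube. If the center is outside $P$, cut with a violated constraint. Otherwise, query the center $\xi(t)$. If $\Lambda_t$ is constant, stop, since the claim holds for this $t$. If it is not, keep the half-space $\{\xi:\Lambda_t(\xi)\le\Lambda_t(\xi(t))\}$.

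Put $\theta=\epsilon/(2\Gamma)$. Each cut multiplies the volume by at most $e^{-1/(2m'+2)}$. After polynomially many cuts, the volume is below $\theta^{m'}\operatorname{vol}P$. For any $\xi^*\in P$, some point

$$\xi'=(1-\theta)\xi^*+\theta\zeta,\qquad\zeta\in P,$$

has then been cut off. Since $\xi'\in P$, this happened at a query $t$. Therefore

$$\Lambda_t(\xi(t))<\Lambda_t(\xi')\le\Lambda_t(\xi^*)+2\theta\Gamma=\Lambda_t(\xi^*)+\epsilon .\qquad\square$$

## D Arbitrary Directed Graphs

### Proof of Lemma 5

Let $C$ be nonempty and closed. Deleting $\mathcal F$ and all edges entering $C$ from $\mathcal N-C$ gives a reduced graph. Its source component lies in $C$, so $|C|\ge sp(\mathbf A)$. Row $j$ has fewer than $sp(\mathbf A)$ zeros, so $C$ meets $T_j$.

If two nonempty closed sets were disjoint, we could delete the edges entering both. The nonempty source component would then lie in both sets, a contradiction. □

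### Proof of Lemma 6

Fix $G$, $\mathbf A$ and $\mathcal F$. Choose $S$ by omitting each agent independently with probability $p$, where

$$p^{f+1}=\frac1{2n(2n+k)}.$$

First fix $U\subseteq\mathcal N$. We claim that $\mathcal N-Z_S(U)$ is closed with probability at least $1-np^{f+1}$.

Explore $Z_S(U)$ starting from $U$. Repeatedly choose a reached agent whose membership in $S$ is unrevealed, and reveal it. If the agent is in $S$, mark its non-faulty outgoing neighbors as reached. Given the past, each revealed agent is outside $S$ with probability $p$. Suppose that $v\in\mathcal N$ is never reached but has $f+1$ reached incoming neighbors. Then the first $f+1$ of its incoming neighbors to be revealed were all outside $S$. This has probability at most $p^{f+1}$. A union bound over $v$ proves the claim.

Now fix a binary tree of subsets, with root $\mathcal N$ and singleton leaves, in which each internal set is partitioned by its two children. Apply the claim to these fewer than $2n$ sets and to $T_1,\dots,T_k$. With probability at least $1/2$, all the corresponding complements are closed. This event depends only on $S\cap\mathcal N$. It is independent of the event $S\subseteq\mathcal N$, which has probability at least $p^{f+1}$. So both events hold with probability at least $1/(4n(2n+k))$.

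Assume that both hold. The closed set $\mathcal N-Z_S(T_j)$ misses $T_j$, so it is empty by Lemma 5.

Next, suppose that a tree set $U$ with children $U',U''$ satisfies $Z_S(U)=\mathcal N$. Since $Z_S(U)=Z_S(U')\cup Z_S(U'')$, the closed sets $\mathcal N-Z_S(U')$ and $\mathcal N-Z_S(U'')$ are disjoint. By Lemma 5, one of them is empty. Descending from the root, we find $s$ with $Z_S(\{s\})=\mathcal N$. As $|\mathcal N|\ge2$, this forces $s\in S$. Thus $(S,s)$ is good.

Draw $4n(2n+k)(n^2+nk+2n)$ independent sets $S$, and list all pairs $(S,s)$ with $s\in S$. For a fixed instance, the list has no good pair with probability at most $e^{-(n^2+nk+2n)}$. Goodness depends only on the graph, the zero pattern of $\mathbf A$ and the fault set. There are at most $2^{n^2+nk+n}$ such triples, and a union bound completes the proof. □

### Proof of Lemma 7

We use a procedure called Max, which runs for $n$ rounds. In each round, every agent transmits its value. It then replaces its value by the $(f+1)$-st largest value received, if that exists and is larger. Non-faulty values never decrease and never exceed their initial maximum. Moreover:

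> (∗) If some non-faulty agent finishes with a value at most $\lambda$, then the initial values are at most $\lambda$ on some nonempty closed set.

To see this, let $C_t$ be the set of non-faulty agents with value at most $\lambda$ after round $t$. The sets $C_0\supseteq\dots\supseteq C_n$ are nonempty, so $C_t=C_{t+1}$ for some $t$. An agent of $C_t$ with $f+1$ incoming neighbors in $\mathcal N-C_t$ would have left the set in round $t+1$. Hence $C_t$ is closed.

Define Min symmetrically. In a *halving step*, the agents run Max and Min from the same values $v_i$, obtaining $v_i^+$ and $v_i^-$. They then set $v_i\leftarrow(v_i^++v_i^-)/2$.

If $v_i^+<v_{i'}^-$ for non-faulty $i,i'$, then (∗) and its counterpart for Min would give two disjoint nonempty closed sets. By Lemma 5, there is therefore a number $\theta$ with $v_i^-\le\theta\le v_i^+$ for all $i\in\mathcal N$. If the old non-faulty values lie in $[\alpha,\beta]$, the new ones lie in

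$$\Big[\frac{\alpha+\theta}2,\ \frac{\theta+\beta}2\Big]\subseteq[\alpha,\beta].$$

*(a)* Run one phase for each $(S,s)\in\mathcal L$. Starting from their current bits, the agents perform two halving steps. The non-faulty values then lie in $[0,1]$ and differ by at most $1/4$. Agent $s$ floods through $S$ the bit $1$ if $v_s\ge1/2$, and the bit $0$ otherwise. An agent whose value is exactly $0$ or $1$ keeps it. Every other agent adopts the flooded bit, or $0$ if none arrives.

Consider a phase with a good pair. If some non-faulty value is exactly $0$, then all are at most $1/4$, and $s$ sends $0$. The case of a value exactly $1$ is symmetric. Otherwise, all non-faulty agents adopt the bit of $s$. In each case the phase ends in agreement.

Every phase preserves an existing agreement. So the final bits agree, and they equal the initial bit if the initial bits were unanimous. This proves (a).

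*(b)* Run Max on the values $g_i(y)$, obtaining values $e_i$. Bisect the interval $[\alpha,\beta]=[0,L]$ as follows. At the midpoint $\lambda$, apply (a), with agent $i$ using the bit $1$ exactly when $e_i>\lambda$. Set $\alpha=\lambda$ if the decision is $1$, and $\beta=\lambda$ otherwise. This preserves the inequalities

$$\alpha\le\max_{i\in\mathcal N}e_i,\qquad \min_{i\in\mathcal N}e_i\le\beta .$$

Stop when $\beta-\alpha\le\epsilon$, and put $\sigma(y)=\beta$. The first inequality gives $\sigma(y)\le\max_{i\in\mathcal N}g_i(y)+\epsilon$. The second, together with (∗), gives the required closed set. □
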